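# Watermarking Low-Entropy Language Models against Any Rate of Random Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A watermark for a language model should preserve the distribution of the text, be detectable without the model, and survive edits. Existing guarantees against deletions need either entropy that is large relative to the deletion rate or further assumptions on the model. We show that for random edits neither is necessary. For any deletion and substitution rates below one and any $h>0$, we construct a distortion-free watermark whose detector never sees the model. It yields exponentially small $p$-values for every model that produces $h$ nats of entropy per token, and it needs $\exp(\mathrm{polylog}(1/h))$ tokens. No watermark can work with $\mathrm{poly}(1/h)$ tokens, even if its detector knows the model. The construction iterates covariances of sliding-window statistics until the signal exceeds the cost of synchronization.

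## 1 Introduction

Machine-generated text is increasingly hard to tell from human writing. A *watermark* addresses this by correlating the output of a language model with a secret key (Aaronson, 2023; Kirchenbauer et al., 2023).

We work in the setting of Chao et al. (2024), where the detector receives the text but not the prompt or the model's probabilities. They ask for three properties: unchanged *quality*, high *detection power*, and *robustness*, especially to deletions. Their theory relates detection to the entropy of unedited text, and their evidence for robustness is experimental. We ask whether entropy alone is enough to obtain all three properties.

Known schemes do not settle this. Sliding windows, as used by Chao et al., recover from shifts of position. However, a model that chooses freely between the blocks $0^w10^w110^w$ and $0^w110^w10^w$ has positive entropy and constant $w$-gram counts, so a sum of window scores learns nothing from it. Keys indexed by position must be realigned with the text, and the guarantees of Kuditipudi et al. (2024) require an edit rate that is small relative to the available randomness. Christ and Gunn (2024) and Mazor et al. (2026) allow any rate of random deletions, but they assume that the model's embedding errors form a binary symmetric channel. Without that assumption, the tolerated edit rate is a power of the entropy (Christ et al., 2025; Mazor et al., 2026). Appendix A discusses further work.

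**Contributions.** We introduce the **covariance watermark** and prove the following.

1. **No Entropy Threshold.** At any deletion and substitution rates below one, every positive entropy rate gives exponentially small $p$-values (Theorem 4.4). The whole generation is exactly distortion-free, and one detector serves all models.
2. **Quasipolynomial Text Length.** At entropy $h$ per token, $\exp((\log(1/h))^C)$ tokens suffice, and $(1/h)^{c\log\log(1/h)}$ can be necessary (Theorem 4.5). For unedited text, $O(h^{-2})$ tokens suffice (Aaronson, 2023; Lattimore, 2026).
3. **A Euclidean Sketch for Deletions.** We map edited texts into a Euclidean unit ball so that very few texts of length $L$ have expected images within $L^{-0.49}$ of one another (Theorem 4.3). Recent work on trace reconstruction provides a superpolynomially small separation. Our main technical step amplifies it past $L^{-1/2}$.

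**Notation.** The vocabulary $\mathcal V$ is finite, and a language model with its prompt is an arbitrary distribution $p$ on $\mathcal V^n$. Logarithms are natural. We write $|\cdot|$ for Euclidean and Frobenius norms. We fix $\delta,\sigma\in(0,1)$ and put $\theta=1-\delta$. Constants $c,C>0$ depend only on $\mathcal V,\delta,\sigma$ and may change from line to line. Lengths are rounded to integers without comment.

## 2 Background

### 2.1 Watermarks and Random Edits

**Definition 2.1.** A *watermark* consists of a random key, a generator and a detector. The generator maps the key and $p$ to a text $X\in\mathcal V^n$. The detector maps the key and a string $y$ to $P(y)\in[0,1]$. Both may be randomized. The watermark is *distortion-free* if $X\sim p$ after averaging over the key. It is *valid* if $\mathbb P[P(y)\le\alpha]\le\alpha$ for every fixed $y$ and $\alpha$.

A $(\delta,\sigma)$-*trace* of a string is obtained by deleting each token with probability $\delta$ and replacing each survivor by a uniform token with probability $\sigma$, all independently. The edited positions are not revealed. These are the independent versions of the Delete and Swap attacks of Chao et al. Traces have rates $(\delta,\sigma)$ unless we say otherwise.

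### 2.2 Trace Reconstruction

We use two recent results about binary traces without substitutions. The first is the form in which Burudgunte et al. establish their quasipolynomial sample bound (see their Section 1, and Theorem 43 with its proof).

**Theorem 2.2** (Burudgunte et al., 2026). *For each deletion probability in $(0,1)$ there is $C_0$ such that the following holds for large $\ell$. If $U,U'$ are traces of distinct strings in $\{0,1\}^\ell$, padded with zeros, then some set $s$ of at most $(\log\ell)^{C_0}$ positions satisfies*
$$\Big|\mathbb E\prod_{j\in s}U_j-\mathbb E\prod_{j\in s}U'_j\Big|\ge\exp(-(\log\ell)^{C_0}).$$

**Theorem 2.3** (OpenAI, 2026). *For each deletion probability in $(0,1)$, reconstructing an arbitrary string in $\{0,1\}^\ell$ with probability $2/3$ requires $\ell^{\Omega(\log\log\ell)}$ independent traces.*

## 3 Covariance Watermark

### 3.1 Watermarking from a Sketch

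**Definition 3.1.** Let $G$ map strings of length at most $L$ into the unit ball of $\mathbb R^d$. For $x\in\mathcal V^L$, let $F(x)$ be the expectation of $G$ on a trace of $x$. We call $G$ an $(L,\rho,\eta)$-*sketch* if $|A|\le e^{\eta L}$ whenever $A\subseteq\mathcal V^L$ and $F(A)$ has diameter at most $\rho$.

Given a sketch, we divide the text into $m=\lfloor n/L\rfloor$ *frames* of length $L$. The key consists of independent vectors $\gamma_1,\dots,\gamma_m\sim\mathcal N(0,I_d)$.

> **Algorithm 1: Generation**
>
> 1. For $j=1,\dots,m$:
>    - Let $P_j$ be the law of the next $L$ tokens under $p$, given the text so far.
>    - Take a coupling of $\gamma\sim\mathcal N(0,I_d)$ and $X\sim P_j$ that maximizes $\mathbb E\langle\gamma,F(X)\rangle$.
>    - Sample frame $j$ from this coupling, given $\gamma=\gamma_j$.
> 2. Sample the remaining tokens from $p$.

> **Algorithm 2: Detection**
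>
> 1. For each pair of rates in $\{0,1/n,\dots,1\}^2$, draw a trace of the input $y$.
> 2. Let $Z$ be the largest value of $\sum_j\langle\gamma_j,G(y^{(j)})\rangle$, where $y^{(1)}\cdots y^{(m)}$ is a prefix of one of these traces and each piece has length in $\{0,\dots,L\}$.
> 3. Return $P(y)=\min\{1,\,(n+1)^2(L+1)^m\exp(-\max(Z,0)^2/2m)\}$.

The first detection step adds edits so that the actual rates need not be known. The second is a dynamic program.

A frame supplies evidence of order $\rho^2L$, up to powers of $h$, while locating its end costs $\log(L+1)$. We therefore need $\rho$ to be well above $L^{-1/2}$.

### 3.2 Building the Sketch

We build the sketch from sliding windows. Let $g:\mathcal V^w\to\mathbb C^N$, and extend $x\in\mathcal V^n$ periodically. The *signal* of $g$ is
$$f_x(i)=\mathbb E\big[g(\text{first $w$ tokens of the trace of }x_ix_{i+1}\cdots)\mid x_i\text{ survives}\big].$$
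For $n$-periodic $f$, put $\hat f(\xi)=n^{-1}\sum_{u=1}^nf(u)e^{-\mathrm i\xi u}$ for $\xi\in(2\pi/n)\mathbb Z\cap(-\pi,\pi]$, and
$$\|f\|^2=\frac1n\sum_{u=1}^n|f(u)|^2,\qquad\|f\|_B^2=\sum_{|\xi|\le1/B}|\hat f(\xi)|^2.$$
Deletions shift positions by about $B$ over $B^2$ tokens. Thus $\|\cdot\|_B$ measures the part of the signal that can be followed over that distance.

**Definition 3.2.** We call $g$ a $(B,\rho,\eta)$-*probe* if $|g|\le1$, $w\le B^{0.7}$, $N\le B^{1.1}$, and the following holds for all $n\ge B^{1.5}$. If $A\subseteq\mathcal V^n$ and $\|f_x-f_{x'}\|_B\le\rho$ for all $x,x'\in A$, then $|A|\le e^{\eta n}$.

The main idea is a way to improve a probe. Take Fourier coefficients of its signal on windows of nearly $B^2$ tokens. For each of about $B$ frequencies, average the outer products of these coefficients over nearly $B^3$ tokens. The resulting matrix determines the span of the coefficients, which has dimension well below $B$. Locating the coefficients inside all these spans takes far fewer than $B^3$ parameters, so little entropy is lost.

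This replaces $(B,\rho)$ by roughly $(B^3,\rho^2/B)$, and iteration drives $\rho$ toward $1/B$. With frames of length $B^2$, that is exactly the threshold $L^{-1/2}$. We cross it by clipping the few frequencies that carry most of the energy.

## 4 Theoretical Results

We first state the guarantees for probes and then those for the watermark. All proofs are in Appendix B. The scale $B$ always exceeds a large constant, and $K=K(B)=B^{1/2000}$.

**Lemma 4.1** (Initial probe). *There is a $(B,\exp(-(\log B)^C),1/K)$-probe.*

**Lemma 4.2** (Amplification). *Suppose there is a $(B,\rho,\eta)$-probe with $\rho\ge e^{-\sqrt K}$. Then there is a $(B^{2.99},\rho^2/B,\eta+1/K)$-probe $g^+$ with window $B^2$. It has the form $(g^+_\omega)_{\omega\in\Omega}$, where $|\Omega|\le B$, each component has dimension at most $B^{2.2}$, and $\sum_\omega|g^+_\omega|\le1$.*

The edit rates are the same before and after amplification. We can therefore repeat it as often as needed.

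**Theorem 4.3** (A sketch beyond the synchronization threshold). *For every $\eta\in(0,1/3]$ there is an $(L,L^{-0.49},\eta)$-sketch with $\eta^{-1000}\le L\le\exp((\log(1/\eta))^C)$.*

This gives our main result.

**Theorem 4.4** (Entropy suffices). *For every $h\in(0,1/3]$ there are a sketch and a number $n_0\le\exp((\log(1/h))^C)$ with the following property. For all $n\ge n_0$, Algorithms 1 and 2 form a valid, distortion-free watermark. For every model $p$ and all $\delta'\le\delta$, $\sigma'\le\sigma$, a $(\delta',\sigma')$-trace $Y$ of the watermarked text $X$ satisfies*
$$\mathbb P\big[-\log p(X)\ge hn\ \text{ and }\ P(Y)>e^{-n/n_0}\big]\le e^{-n/n_0}.$$

Thus $n_0\log(1/\alpha)$ tokens suffice at any level $\alpha\le1/e$. The model may be repetitive, have long memory, and place its entropy anywhere. There is no condition relating $h$ to $\delta$ or $\sigma$.

The next result shows that $n_0$ cannot be made polynomial. It is a short consequence of Theorem 2.3.

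**Theorem 4.5** (Polynomially many tokens do not suffice). *For all small $h$ and all $n\ge1/h$, there is a model $p$ on two tokens with $-\log p(x)\ge hn$ on its support and the following property. Take any valid watermark that is distortion-free for $p$, even one designed for $p$. If a $(\delta,0)$-trace satisfies $\mathbb P[P(Y)\le\alpha]\ge1/2$, then*
$$n\ge(1/h)^{c\log\log(1/h)}\log\frac1{4\alpha}.$$

## 5 Discussion

Entropy alone permits quality, power and robustness to random deletions at once. The required text length is superpolynomial and at most quasipolynomial in $1/h$, and its exact order remains open. Randomness of the edits is essential: if all the entropy sits in a $\delta$ fraction of the positions, an adversary can delete exactly those.

The construction is not practical. For fixed $h$, generation uses $O(n)$ model evaluations and detection uses $\mathrm{poly}(n)$ arithmetic operations, but the generator enumerates $\mathcal V^L$ for each frame. Efficient generation and robustness to insertions are natural next questions.

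## A Further Related Work

**Cryptographic watermarks.** Christ et al. (2024) introduced undetectability, which protects many responses under one key. Golowich and Moitra (2024) combine it with robustness to adversarial edits when the vocabulary and entropy grow with the security parameter. Under the permuted codes conjecture, Christ et al. (2025) tolerate an edit rate of about $h^7$. Mazor et al. (2026) tolerate about the fourth power of the fraction of tokens with one bit of entropy. These works give undetectability and handle adversarial edits, which we do not.

**Trace reconstruction.** Identity (2) below underlies the work of De et al. (2017) and Nazarov and Peres (2017). From Burudgunte et al. (2026) we take Theorem 2.2, the simulation of independent traces from one trace, and the ideas of deconvolving and of multiplying statistics across scales. Their induction separates every pair of strings, and its signal weakens with the scale. Ours gives up a little entropy at each step and gains signal relative to the scale.

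**Couplings and subspaces.** Tsur et al. (2025) generate watermarks by optimal transport. Our bound on the value of the coupling is in the spirit of Liu (2025) and van Handel (2025). Carrying information in a span is familiar from noncoherent communication (Zheng and Tse, 2002), and the iteration resembles a scattering transform (Mallat, 2012).

### A.1 Discussion of distortion-freeness

As in Kuditipudi et al. (2024), our guarantee covers one entire response per key. A provider can use $Q$ independent keys for $Q$ responses and multiply the smallest $p$-value by $Q$.

## B Proofs

### B.1 Preliminaries

A quantity is *negligible*, written $\mathrm{negl}$, if its size is $O(e^{-cK})$ uniformly in the text and its length. Negligible terms absorb factors $\mathrm{poly}(B)$ and are much smaller than $e^{-C\sqrt K}$.

For $K\le T\le\mathrm{poly}(B)$, let $k_T$ be the $\mathcal N(0,T^2)$ density restricted to $\mathbb Z$. Its mass outside $[-KT,KT]$ is negligible. By Poisson summation, its Fourier transform on $[-\pi,\pi]$ is $e^{-T^2\xi^2/2}+\mathrm{negl}$. Hence, for $|f|\le\mathrm{poly}(B)$,
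$$c\|f\|_T\le\|k_T*f\|\le C\|f\|_{T/K}+\mathrm{negl}.\tag{1}$$
With $\zeta(z)=(z-\delta)/\theta$, we also have
$$\mathbb E\,\zeta(z)^{\mathrm{Bin}(a,\theta)}=z^a.\tag{2}$$

Call a kernel $\kappa\ge0$ of mass at most 2 *$T$-smooth* if its mass outside an interval of length $\mathrm{poly}(B)$ is negligible and its Fourier transform is negligible for $\sqrt K/T\le|\xi|\le\pi$. The kernel $k_T$ is an example.

**Lemma B.1.** *Let $\kappa$ be $T$-smooth, and let $I$ be an interval with $T\le|I|\le\mathrm{poly}(B)$. There is a space $\mathcal P$ of scalar functions on $I$, of dimension at most $2K|I|/T$, with the following property. For every Euclidean space $H$ and every $f:\mathbb Z\to H$ with $|f|\le1$, the function $\kappa*f$ is uniformly within $\mathrm{negl}$ of $\mathcal P\otimes H$ on $I$.*

*Proof.* Up to negligible error, only $\mathrm{poly}(B)$ values of $f$ contribute. Fourier inversion then writes $(\kappa*f)(t)$, again up to negligible error, as an integral of $e^{\mathrm i\xi t}$ over $|\xi|\le\sqrt K/T$ with coefficients of size $\mathrm{poly}(B)$. Cut $I$ into pieces of length at most $T$. On each piece, keep $K$ Taylor terms of the exponential. The remainder is at most $K^{K/2}/K!$, which is negligible. ∎

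**Lemma B.2.** *Let $\varepsilon\ge e^{-C\sqrt K}$. Vectors of norm at most $\mathrm{poly}(B)$ lying within $\varepsilon$ of a $d$-dimensional affine subspace can be split into $e^{O(d\sqrt K)}$ classes of diameter at most $3\varepsilon$.*

*Proof.* Project onto the subspace and cover the projections by balls of radius $\varepsilon/2$. ∎

For the next lemma, let $n\ge T$ and partition a period into intervals $J$ with lengths in $[T,2T]$. Let $J^+$ be the $KT$-neighborhood of $J$, so that $|J^+|\le4KT$.

**Lemma B.3** (Covariances determine spans). *Let $|\Omega|=r$, with $r,M\le\mathrm{poly}(B)$. For $x\in A$ and $\omega\in\Omega$, let $v_{x,\omega}$ be $n$-periodic with $|v_{x,\omega}|\le2$. Suppose its values on each $J^+$ are within $\mathrm{negl}$ of a subspace $U_{x,J,\omega}$ of dimension at most $M$. Put $Q_x=(v_{x,\omega}v_{x,\omega}^*)_\omega$. If $x,x_0\in A$ and $\|Q_x-Q_{x_0}\|_{T/K}\le\varepsilon$, then*
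$$\frac1n\sum_{J,\omega}\sum_{u\in J}\mathrm{dist}\big(v_{x,\omega}(u),U_{x_0,J,\omega}\big)^2\le C\sqrt{rM}\,\varepsilon+\mathrm{negl}.$$

*Proof.* Fix $J$, $\omega$ and $t\in J$. Let $R_x=(k_T*Q_{x,\omega})(t)$, and let $\Pi$ project onto $U_{x_0,J,\omega}^\perp$. In trace norm, $R_x$ is negligibly far from a positive semidefinite matrix with range in $U_{x,J,\omega}$. In particular, $\Pi R_{x_0}\Pi$ is negligible. Therefore
$$\sum_uk_T(t-u)|\Pi v_{x,\omega}(u)|^2=\operatorname{tr}(\Pi R_x\Pi)\le\sqrt M\,|R_x-R_{x_0}|+\mathrm{negl}.$$
Sum over $t\in J$, using $\sum_{t\in J}k_T(t-u)\ge c$ for $u\in J$. Then sum over $J$ and $\omega$, and apply Cauchy–Schwarz and (1). ∎

### B.2 Proof of Lemma 4.1

Let $\ell_0=B^{0.68}$, and choose $\ell_*=3^{j_*}\ell_0$ in $(B^{0.69}/3,B^{0.69}]$. Let $\Lambda=(\log B)^{C_0}$, where $C_0\ge2$ is valid in Theorem 2.2 for retention probability $\beta=\theta/4$.

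A *statistic* consists of a token and a set of at most $\Lambda$ positions. Its value at *origin* $t$ is the probability that a substitution-free trace of $x_{t+1}x_{t+2}\cdots$ has that token at all those positions. Let $v_x(t)$ be $e^{-\Lambda^2}$ times the vector of these values at retention $\theta/2$, over all statistics with positions in $(\ell_0/K,K^2\ell_*]$. This vector has at most $|\mathcal V|B^\Lambda$ coordinates. Put $\varepsilon_1=e^{-\Lambda^{11}}$.

**Claim.** *Let $\ell_0\le\ell\le\ell_*/3$. If $x,x'$ agree on the outer thirds of $(t_0,t_0+3\ell]$ and differ on the middle third, then $|v_x(t_0)-v_{x'}(t_0)|\ge\varepsilon_1$.*

*Proof of the claim.* Take $t_0=0$, and replace both strings by the indicators of a token that distinguishes their middle thirds. Theorem 2.2 gives a set $s$ that separates their truncations to $(0,3\ell]$ by $e^{-\Lambda}$ at retention $\beta$. We must remove the dependence on the truncation and on the earliest positions.

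*Step 1: cutting at long gaps.* Let $\nu=\lfloor\beta\ell/(8\Lambda)\rfloor$. By pigeonhole, there are intervals
$$(a,a+2\nu]\subseteq(0,\beta\ell/2],\qquad(b,b+\nu]\subseteq(9\beta\ell/4,11\beta\ell/4]$$
that avoid $s$. Use one deletion pattern for both strings, and let $I_j$ be the position of the $j$th survivor, with $I_0=0$. Except with probability $e^{-c\ell}$, we have $I_a\le\ell$ and $2\ell\le I_b\le I_{b+\nu}\le3\ell$.

On this event, the factors at positions up to $a$ and beyond $b+\nu$ are the same for the two truncated strings. The factors in between are unaffected by truncation. Let $W\in[-1,1]$ be the difference of these middle products for the untruncated strings. Conditioning on $I_a$ and $I_{b+\nu}$ gives $t\in[0,\ell]$ and $\phi:\mathbb Z\to[0,1]$, supported on $(0,3\ell]$, such that
$$\big|\mathbb E[W\phi(I_{b+\nu})\mid I_a=t]\big|\ge e^{-\Lambda}/2.$$
The increment $I_{b+\nu}-I_b$ is independent of the earlier survivors, and its characteristic function is at most $e^{-c\nu\omega^2}$ in modulus on $[-\pi,\pi]$. Fourier inversion of $\phi$ therefore gives $\omega$ with
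$$|\omega|\le\Lambda^2/\sqrt\ell,\qquad\big|\mathbb E[We^{\mathrm i\omega I_b}\mid I_a=t]\big|\ge e^{-2\Lambda}.\tag{3}$$

*Step 2: removing the phase.* Let $d=b-a\le\ell$. Regard $W$ as a function of the $d$ survivors after $t$, and define
$$\Delta(q)=\sum_{t<i_1<\dots<i_d}(1-q)^dq^{i_d-t-d}\,W(i_1,\dots,i_d).$$
For real $q\in(0,1)$, this is the difference of a statistic at origin $t$ and deletion probability $q$. It is analytic for $|q|<1$. On the disc of radius $2\Lambda^2/\sqrt\ell$ about $1-\beta$,
$$|\Delta(q)|\le\Big(\frac{|1-q|}{1-|q|}\Big)^d\le e^{C\Lambda^4}.$$
The expectation in (3) is $\Delta((1-\beta)e^{\mathrm i\omega})$ times a factor of modulus at most one. That point lies within half the radius of the center. The two-constants theorem on a half-disc now gives a real $q$ in the disc with $|\Delta(q)|\ge e^{-C\Lambda^4}$. From here on, the survivors $I_j$ are taken at retention $\beta'=1-q$.

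*Step 3: returning to origin zero.* Let $\Delta_i$ be the difference at origin $i$ of the statistic with positions $(s\cap(a,b])-a-\nu$. These positions exceed $\nu$. Then $\Delta(q)=\mathbb E\Delta_{t+I_\nu}$. Also, $\mathbb E\Delta_{I_j}$ is the difference at origin zero after all positions are shifted by $j$. Put
$$\varepsilon=\max_{1\le j\le K\ell}|\mathbb E\Delta_{I_j}|,\qquad H(z)=\sum_{i\ge1}\Delta_iz^{i-1},\qquad\mu=1-1/\ell.$$
As in (2),
$$\beta'H(q+\beta'u)=\sum_{j\ge1}u^{j-1}\,\mathbb E\Delta_{I_j}\qquad(|u|<1).$$

We have $|H(\mu z)|\le\ell$ on the unit disc. On the tangent disc $|z-1+\beta'/2|\le\beta'/2$, we have $|\mu z-q|\le\beta'-1/\ell$, and hence $|H(\mu z)|\le C\ell(\varepsilon+e^{-K})$. The map $(1+z)/(1-z)$ sends the region between the two circles to a vertical strip of constant width. For $|\omega|\le\Lambda^3/\sqrt\ell$, the image of $\mu e^{\mathrm i\omega}$ has real part at least $c/\Lambda^6$. By the three-lines theorem,
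$$|H(\mu^2e^{\mathrm i\omega})|\le C\ell(\varepsilon+e^{-K})^{c/\Lambda^6}\qquad\text{for }|\omega|\le\Lambda^3/\sqrt\ell.$$

On the other hand, with $z=\mu^2e^{\mathrm i\omega}$,
$$\Delta(q)=\frac1{2\pi}\int_{-\pi}^\pi H(z)\,z^{1-t}\Big(\frac{\beta'}{z-q}\Big)^\nu d\omega.$$
The factor multiplying $H(z)$ has modulus at most $Ce^{-c\nu\omega^2}$, so the frequencies $|\omega|>\Lambda^3/\sqrt\ell$ contribute at most $e^{-c\Lambda^5}$. It follows that $\varepsilon\ge e^{-C\Lambda^{10}}$.

Finally, a trace at retention $\beta'$ is a random thinning of one at retention $\theta/2$. Up to negligible error, each $\mathbb E\Delta_{I_j}$ with $j\le K\ell$ is thus an average of coordinates of $e^{\Lambda^2}(v_x(0)-v_{x'}(0))$. This proves the claim. ∎

**Estimating the covariance.** Take a window of $w=K^3\ell_*\le B^{0.7}$ tokens and ignore its first token. Independently assign each other token to a first string only, a second string only, or both, with probabilities $1/2-\theta/4$, $1/2-\theta/4$ and $\theta/4$. Discard it otherwise. Without substitutions, this produces prefixes of two independent traces at retention $\theta/2$. Both have at least $K^2\ell_*$ tokens except with negligible probability, in which case we output zero.

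For a fixed assignment, the natural estimate of an entry of $v_xv_x^*$ is either zero or $e^{-2\Lambda^2}$ times a product of indicators at no more than $2\Lambda$ distinct window positions. To undo substitutions, replace each indicator $\chi$ by $(\chi-\sigma/|\mathcal V|)/(1-\sigma)$. Averaging over assignments gives a function $g_0$ with $|g_0|\le1$ and signal $f^0_x=v_xv_x^*+\mathrm{negl}$.

**Counting.** Let $n\ge B^{1.5}$, and suppose $\|f^0_x-f^0_{x'}\|_{KB}\le\varepsilon_1^4$ on $A$. We show that $|A|\le e^{n/K}$.

All positions in $v_x$ exceed $\ell_0/K$. Hence $v_x$ is a bounded signal convolved with the reflected law of a sum of $\ell_0/K$ geometric variables. This kernel is $\sqrt{\ell_0/K}$-smooth. By Lemma B.1, we can apply Lemma B.3 with $T=K^2B$, $r=1$ and $M=K^5B^{0.66}$.

Let $\mathcal T$ be the set of multiples of $\ell_0$ in $[0,n)$. The vectors $n^{-1/2}(v_x(t))_{t\in\mathcal T}$, for $x\in A$, then lie within $\varepsilon_1^{3/2}/3$ of a subspace of dimension at most $M|\mathcal T|\le n/K^3$. Lemma B.2 splits $A$ into $e^{O(n/K^2)}$ classes on which
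$$\sum_{t\in\mathcal T}|v_x(t)-v_{x'}(t)|^2\le n\varepsilon_1^3.$$

Fix $x_0$ in a class, and cut the text into blocks of length $\ell_*$. Call the block $(t_0,t_0+\ell_*]$ *bad* for $x$ if $|v_x(t)-v_{x_0}(t)|\ge\varepsilon_1/2$ for some $t\in\mathcal T\cap[t_0,t_0+\ell_*)$. At most $4n\varepsilon_1$ blocks are bad. In each block, remove middle thirds $j_*$ times. The remaining Cantor set holds a fraction $(2/3)^{j_*}\le K^{-7}$ of the positions.

Record the set of bad blocks, their contents, the tokens on the Cantor sets, and the tokens after the last full block. These data determine $x$ within its class. Indeed, take two strings with the same data. In a good block, the claim shows that they agree on each removed middle third, by induction from the shortest to the longest. The data take $e^{O(n/K^2)}$ values, so $|A|\le e^{n/K}$.

**Reducing the dimension.** Each $(k_{KB}*f^0_x)(t)$ is a linear combination of values of $g_0$. After dropping coefficients of negligible total size, it depends on at most $3K^2B$ tokens. Apply the Johnson–Lindenstrauss lemma to these $e^{O(K^2B)}$ vectors, the values of $g_0$, and zero. It gives a linear map $\Phi$ into dimension $O(K^2B)\le B^{1.1}$ that preserves their distances within a factor 2.

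Let $g=\Phi g_0/2$, with signal $f_x$. Then $|g|\le1$, and (1) gives
$$\|f^0_x-f^0_{x'}\|_{KB}\le C\|f_x-f_{x'}\|_B+\mathrm{negl}.$$
Hence $g$ is a $(B,\varepsilon_1^5,1/K)$-probe. ∎

### B.3 Proof of Lemma 4.2

Let $g$ be the given probe, with signal $f=f_x$. Set
$$S=B^{2.99}=B^3/K^{20},\qquad D=B^2/K^2,\qquad\lambda=1/(KD)=K/B^2.$$
Let $\Omega=\lambda\mathbb Z\cap[-1/B,1/B]$, so that $r=|\Omega|\le3B/K$. Define
$$v_{x,\omega}(u)=\sum_ak_D(a)e^{-\mathrm i\omega a}f_x(u+a),\qquad Q_{x,\omega}=v_{x,\omega}v_{x,\omega}^*.$$
Every $|\xi|\le1/B$ is within $1/D$ of $\Omega$. So, writing $v_x=(v_{x,\omega})_\omega$,
$$\|f_x-f_{x'}\|_B\le C\|v_x-v_{x'}\|.\tag{4}$$

**An exact estimator.** Let $y_0y_1\cdots$ be the trace of $x_ux_{u+1}\cdots$, given that $x_u$ survives. Take $z_1,z_2$ with moduli $e^{-2\lambda},e^{-\lambda}$ and arguments at most $2/B$ in absolute value. Since $B^{-2}=\lambda/K$,
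$$|\zeta(z_1)|,\ |\zeta(z_2)|\le1-c\lambda,\qquad|\zeta(\delta z_2)|\le C/B.$$
Define
$$\Psi(z_1,z_2)=\theta^{-2}\sum_{0<j_1<\dots<j_w<j}\zeta(z_1)^{j_1-1}\zeta(\delta z_2)^{j_w-j_1-w+1}\zeta(z_2)^{j-j_w-1}\,g(y_{j_1},\dots,y_{j_w})\,g(y_j,\dots,y_{j+w-1})^*.$$
Given $j_1$ and $l=j_w-j_1-w+1$, there are at most $w^l$ choices of the indices in between. Since $w\le B^{0.7}$, the series converges absolutely.

To compute its mean, sum over the original positions of $y_{j_1},\dots,y_{j_w},y_j$, and apply (2) to each gap. Substitutions in the two factors are independent. We obtain
$$\mathbb E\Psi(z_1,z_2)=\sum_{a,s\ge1}z_1^{a-1}z_2^{s-w}f^{<s}(u+a)\,f(u+a+s)^*.\tag{5}$$
Here $f^{<s}(i)$ is the contribution to $f(i)$ from windows that end before position $i+s$. For $s>Kw$, it equals $f(i)+\mathrm{negl}$.

**Its size.** Let $z_2=ze^{\mathrm i\omega}$ with $z$ fixed. We claim that, for every $y$,
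$$\sum_{\omega\in\Omega}|\Psi(z_1,ze^{\mathrm i\omega})|\le C\lambda^{-2}\log B.\tag{6}$$
The terms with a given $l$ equal $\theta^{-2}\zeta(\delta z_2)^l$ times
$$\sum_{j,d\ge0}\zeta(z_1)^j\zeta(z_2)^d\,a_jb_{j+d}^*,$$
where the vectors $a_j,b_j$ do not depend on $\omega$ and satisfy $|a_j|\le w^l$, $|b_j|\le1$. Choose $\mu=1-c\lambda$ with $|\zeta(z_1)|,|\zeta(z_2)|\le\mu^2$. The last sum equals
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{\tilde a(\xi)\tilde b(\xi)^*}{1-\mu^{-1}\zeta(z_2)e^{\mathrm i\xi}}\,d\xi,\qquad\tilde a(\xi)=\sum_j\Big(\frac{\zeta(z_1)e^{\mathrm i\xi}}\mu\Big)^ja_j,\quad\tilde b(\xi)=\sum_j(\mu e^{\mathrm i\xi})^jb_j.$$
By Parseval, $\int|\tilde a||\tilde b|\le Cw^l/\lambda$. As $\omega$ varies, the points $\zeta(z_2)$ lie on a short circular arc, with spacing of order $\lambda$ and at distance at least $c\lambda$ from $\mu e^{-\mathrm i\xi}$. The reciprocal moduli of the denominators therefore sum to at most $C\lambda^{-1}\log B$. Summing $(Cw/B)^l$ over $l$ proves (6).

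**The new probe.** Completing the square and inverting the Fourier transform gives
$$k_D(a-KD)=\int_{\mathbb R}\chi(\varphi)e^{(-\lambda+\mathrm i\varphi)a}\,d\varphi,\qquad|\chi(\varphi)|\le Ce^{-D^2\varphi^2/2}.$$
Restricting to $|\varphi|\le K/D$ changes the right side by $e^{-\lambda a}\,\mathrm{negl}$. With both integrals so restricted, put
$$\Psi_\omega=\iint\chi(\varphi)\chi(\varphi')\,z_1z_2^w\,\Psi(z_1,z_2)\,d\varphi\,d\varphi',\qquad z_1=e^{-2\lambda+\mathrm i(\varphi+\varphi')},\quad z_2=e^{-\lambda+\mathrm i(\varphi'+\omega)}.$$
By (6), $\sum_\omega|\Psi_\omega|\le CK^2\log B$. Drop all terms that read beyond the first $B^2=K/\lambda$ tokens. Their total size is negligible.

Set $g^+_\omega=K^{-3}(\Psi_\omega+\Psi_\omega^*)$. Then $\sum_\omega|g^+_\omega|\le1$, the window is $B^2\le S^{0.7}$, and the dimension is $rN^2\le B^{3.2}\le S^{1.1}$. By (5), the signal $f^+$ of $g^+$ satisfies
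$$K^3f^+_{x,\omega}(u)=Q_{x,\omega}(u+KD)+\sum_{|s|\le Kw}e^{\mathrm i\omega s}E_{x,s}(u)+\mathrm{negl},\tag{7}$$
where the $N\times N$ matrices $E_{x,s}(u)$ do not depend on $\omega$.

**Counting.** Let $n\ge S^{1.5}$, and suppose $\|f^+_x-f^+_{x'}\|_S\le\rho^2/B$ on $A$. The part of the middle term of (7) at frequencies $|\xi|\le1/S$ lies in a fixed subspace of dimension at most
$$(2Kw+1)N^2\cdot n/S\le n/K^3.$$
Lemma B.2 therefore splits $A$ into $e^{O(n/K^2)}$ classes on which $\|Q_x-Q_{x'}\|_S\le6K^3\rho^2/B$.

Now $e^{-\mathrm i\omega u}v_{x,\omega}(u)$ is a convolution with $k_D$. By Lemma B.1, we can apply Lemma B.3 to each class with
$$T=KS,\qquad M=8K^2T/D=8B/K^{15}.$$
The mean squared distance from $v_x$ to the subspaces $U_{x_0,J,\omega}$ is at most
$$C\sqrt{rM}\,K^3\rho^2/B+\mathrm{negl}\le C\rho^2/K^5.$$
On $J$, the projection of $v_{x,\omega}$ onto $U_{x_0,J,\omega}$ is negligibly far from $(e^{\mathrm i\omega u}\mathcal P)\otimes U_{x_0,J,\omega}$, which has dimension at most $M^2$. Thus all $v_x$ in the class are within $\rho/K^2$ of one subspace of dimension at most $rM^2n/T\le n/K^3$.

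A second use of Lemma B.2, together with (4), gives $e^{O(n/K^2)}$ subclasses on which $\|f_x-f_{x'}\|_B\le\rho$. Each has at most $e^{\eta n}$ elements. Hence $|A|\le e^{(\eta+1/K)n}$. ∎

### B.4 Proof of Theorem 4.3

**Iteration.** Apply Lemma 4.1 at $B_0=(C/\eta)^{2000}$, and then apply Lemma 4.2 repeatedly. The condition $\rho\ge e^{-\sqrt K}$ is preserved. If $\rho=B^{-a}$, one step replaces $a$ by $(2a+1)/2.99$. This contraction has fixed point $1/0.99<1.02$. After $O(\log\log B_0)$ steps, we reach a scale $B\le\exp((\log B_0)^C)$ with $\rho\ge B^{-1.02}$.

From now on, $K=K(B)$. One more step gives an $(S,B^{-3.04},\eta/2)$-probe $g^+$ with $S=B^{2.99}$, since the losses in the last parameter sum to $O(1/K(B_0))$. Put $L=S^2/K^3$ and $\tau=B^{-1/4}$. Then $S^{1.5}\le L\le B^6$, and $L$ is in the stated range.

**The sketch.** Call $t$ *interior* if $2KS\le t\le L-2KS$. For $0\le j\le L$, let
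$$\psi_t(j)=\frac1{2\pi\theta}\int_{|\varphi|\le K/S}e^{-S^2\varphi^2/2}e^{-\mathrm i\varphi(t-1)}\zeta(e^{\mathrm i\varphi})^j\,d\varphi.$$
By (2), $\theta\,\mathbb E\psi_t(\mathrm{Bin}(i-1,\theta))=k_S(i-t)+\mathrm{negl}$. For complex $|\varphi|\le2K/S$, we have $\log\zeta(e^{\mathrm i\varphi})=\mathrm i\varphi/\theta+O(1/L)$. Moving the contour to $\operatorname{Im}\varphi=\pm1/S$, with the sign of $j/\theta-t+1$, gives
$$|\psi_t(j)|\le(C/S)\,e^{-|j/\theta-t|/S}+\mathrm{negl}.\tag{8}$$

For a string $y=y_0y_1\cdots$ of length at most $L$, define
$$Z_{t,\omega}(y)=\sum_j\psi_t(j)\,g^+_\omega(y_j,\dots,y_{j+B^2-1}),$$
summing over the windows that fit. By (8), $\sum_\omega|Z_{t,\omega}|\le C_1$ for a constant $C_1$. If $y$ is a trace of $x\in\mathcal V^L$ and $t$ is interior, then
$$\mathbb EZ_{t,\omega}=(k_S*f^+_{x,\omega})(t)+\mathrm{negl}.\tag{9}$$
Let $\bar Z_{t,\omega}$ be the radial projection of $Z_{t,\omega}$ onto the ball of radius $\tau$, and set
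$$G=(C_1\tau L)^{-1/2}\,(\bar Z_{t,\omega})_{t\text{ interior},\,\omega\in\Omega},$$
viewed as a real vector. Since $|\bar Z|^2\le\tau|Z|$, we have $|G|\le1$.

**Clipping affects few frequencies.** Partition the interior into intervals $J$ with lengths in $[S,2S]$, and let $J^+$ be their $KS$-neighborhoods. If $x_i$ survives and the window starting there ends before position $i+KB^2$, let $W_{i,\omega}$ be the norm of $g^+_\omega$ on that window. Otherwise let $W_{i,\omega}=0$. Put
$$b_{J,\omega}=S^{-1}\sum_{i\in J^+}W_{i,\omega}.$$
Call $(J,\omega)$ *heavy* for $x$ if $\mathbb Eb_{J,\omega}>\tau/K$. Since $\sum_\omega b_{J,\omega}\le4K$, each $J$ has at most $4K^2/\tau$ heavy frequencies.

The variables $W_{i,\omega}\in[0,1]$ are independent within each residue class of $i$ modulo $KB^2$. Hoeffding's inequality in each class shows that a pair that is not heavy has $b_{J,\omega}\le2\tau/K$, except with probability
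$$KB^2\exp\big(-cS\tau^2/(K^4B^2)\big)=\mathrm{negl}.$$
Two more events fail only with negligible probability. Every survivor $i$ has a trace index $j$ with $|j/\theta-i|\le S$, because $S^2/L=K^3$. Every window starting in $J^+$ spans fewer than $KB^2$ positions.

On these three events, (8) gives $|Z_{t,\omega}|\le Cb_{J,\omega}+\mathrm{negl}<\tau$ for all $t\in J$. So (9) also holds for $\bar Z_{t,\omega}$, unless $(J,\omega)$ is heavy.

**Counting.** Let $F(A)$ have diameter at most $\rho_*=B^{-3.04}/(K\sqrt\tau)$. Split $A$ according to the heavy pairs and the first and last $4KS$ tokens. This gives $e^{O(L/K^2)}$ classes. Within a class, the coordinates of $k_S*f^+_x$ fall into three groups.

- At positions outside the interior, they agree up to negligible error.
- On pairs that are not heavy, they differ by at most $CB^{-3.04}/K$ in the norm $\|\cdot\|$.
- On heavy pairs, Lemma B.1 places them negligibly far from a fixed subspace of dimension at most $(L/S)(4K^2/\tau)(4K)B^{2.2}\le L/K^3$.

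By Lemma B.2 and (1), a further split into $e^{O(L/K^2)}$ classes gives $\|f^+_x-f^+_{x'}\|_S\le B^{-3.04}$ on each. Hence $|A|\le e^{(\eta/2+1/K)L}\le e^{\eta L}$. Finally,
$$\rho_*^2L=B^{-6.08+0.25+5.98}/K^5\ge B^{0.12}\ge L^{0.02},$$
so $\rho_*\ge L^{-0.49}$. ∎

### B.5 Proof of Theorem 4.4

Use Theorem 4.3 with $\eta=c_0h$, for a sufficiently small constant $c_0\le1/12$. Set $n_0=L^3$.

**Distortion-freeness and validity.** The vector $\gamma_j$ is independent of the earlier frames, so frame $j$ has conditional law $P_j$. Thus $X\sim p$. For a fixed input and fixed detector randomness, $Z$ is a maximum of at most $(n+1)^2(L+1)^m$ centered Gaussians of variance at most $m$. A union bound gives validity.

**The gain in one frame.** Call a frame $x$ *surprising* if $P_j(x)\le e^{-3\eta L}$, and let $\pi_j$ be the $P_j$-probability of this event. By Kantorovich duality, the optimal coupling has value
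$$\inf_\phi\Big\{\mathbb E\max_x\big(\langle\gamma,F(x)\rangle-\phi(x)\big)+\mathbb E_{P_j}\phi\Big\}.$$
Fix $\phi$, let $t(u)$ be its $u$-quantile under $P_j$, and put $A_u=\{\phi\le t(u)\}$. Restrict the maximum to $A_u$ and integrate over $u$. Since $\int_0^1t(u)\,du=\mathbb E_{P_j}\phi$, the expression in braces is at least
$$\int_0^1\mathbb E\max_{x\in A_u}\langle\gamma,F(x)\rangle\,du.$$

The integrand is nonnegative. If $u\ge1-\pi_j+e^{-\eta L}$, then $A_u$ has mass at least $e^{-\eta L}$ on surprising frames, so $|A_u|\ge e^{2\eta L}$. By the sketch property, $F(A_u)$ contains $e^{\eta L}$ points at mutual distance at least $L^{-0.49}/2$. Sudakov's minoration bounds the integrand below by $a:=c\sqrt\eta\,L^{0.01}$. The coupling therefore has value at least
$$a(\pi_j-e^{-\eta L})\ge a\pi_j-1.$$

**Summing over frames.** First suppose the edit rates are exactly $(\delta,\sigma)$. Let $Y^{(j)}$ be the trace of frame $j$, and let $\chi_j$ indicate that this frame is surprising. Given the past, the variable $\langle\gamma_j,G(Y^{(j)})\rangle-a\chi_j$ has mean at least $-1$. Its modulus is at most $a+\max_y|\langle\gamma_j,G(y)\rangle|$, where $y$ takes $e^{O(L)}$ values. Its conditional sub-Gaussian norm is therefore $O(\sqrt L)$. By Azuma's inequality, except with probability $e^{-cm/L}$,
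$$\sum_j\langle\gamma_j,G(Y^{(j)})\rangle\ge a\sum_j\chi_j-2m.$$

Let $s_j$ be the negative conditional log-probability of frame $j$, counting the leftover tokens as frame $m+1$. Given the past, $\mathbb Ee^{s_j}\le|\mathcal V|^L$. By Markov's inequality,
$$\sum_j\max(s_j-L\log|\mathcal V|,0)\le hn/4$$
except with probability $2^{m+1}e^{-hn/4}$. If also $-\log p(X)\ge hn$, then
$$hn\le3\eta n+L\log|\mathcal V|\Big(1+\sum_{j\le m}\chi_j\Big)+hn/4,$$
so $\sum_j\chi_j\ge chm$. Since $L\ge\eta^{-1000}$, the true segmentation then scores at least
$$m(cha-2)\ge2m\sqrt{\log(L+1)}.$$

**Smaller edit rates.** For rates $(\delta',\sigma')$, one trace drawn by the detector has overall rates within $1/n$ of $(\delta,\sigma)$. The likelihood ratio of its edit pattern against the one just analyzed is at most $(1+C/n)^{2n}=O(1)$. The failure probability thus grows by a constant factor and is at most $Ce^{-cm/L}$.

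Outside the failure event, $-\log p(X)\ge hn$ implies $P(Y)\le(n+1)^2(L+1)^{-m}$. For $n\ge L^3$, both bounds are at most $e^{-n/L^3}$. ∎

### B.6 Proof of Theorem 4.5

Let $\ell=\lfloor1/(4h)\rfloor$, and let $\mu_x$ be the law of a $(\delta,0)$-trace of $x\in\{0,1\}^\ell$. Choose distinct $a,b$ that minimize
$$\varepsilon=1-\sum_y\sqrt{\mu_a(y)\mu_b(y)}.$$
With $k$ traces, maximum likelihood errs with probability at most $2^\ell(1-\varepsilon)^k$. So $O(\ell/\varepsilon)$ traces reconstruct any string, and Theorem 2.3 gives $\varepsilon\le\ell^{-c\log\log\ell}$.

Let $p$ output $\lfloor n/\ell\rfloor$ independent uniform blocks from $\{a,b\}$, followed by zeros. Every output has $-\log p(x)=\lfloor n/\ell\rfloor\log2\ge hn$. Bounding relative entropy by $\chi^2$-divergence, the mutual information between one block and its trace is at most
$$\frac12\sum_y\frac{(\mu_a(y)-\mu_b(y))^2}{\mu_a(y)+\mu_b(y)}\le2\varepsilon.$$
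Revealing the block boundaries can only add information. Hence
$$I(\mathrm{key};Y)\le I(X;Y)\le2\varepsilon n.$$

The event $P(Y)\le\alpha$ has probability at least $1/2$ under the joint law of the key and $Y$. By validity, it has probability at most $\alpha$ under the product of their marginals. Data processing gives $I(\mathrm{key};Y)\ge\frac12\log(1/(4\alpha))$. Therefore $n\ge\log(1/(4\alpha))/(4\varepsilon)$, as claimed. ∎
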